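\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vt}{\vartheta}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Minimax Rates for Learning Continuous-Time Mean-Variance Portfolios with Hidden Markov Regimes and No-Shorting Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a no-shorting mean--variance efficient portfolio can be learned when the market regime is never observed. Expected returns are driven by a hidden finite-state Markov chain whose initial law, generator and regime-wise returns are unknown. The interest rate and the volatility are known constants, the market price of risk has a known bound, and the data are $N$ independent price paths. No identifiability, separation or mixing condition is imposed. With at most $L\ge2$ regimes and exit rates at most $\Lambda\in[0,\infty]$, the minimax loss in squared Sharpe ratio is of order $N^{-1}\log\log(e^e+\min\{\Lambda,N\})$, with constants that may depend on $L$ but not on $\Lambda$. If the number of regimes is unrestricted and $0<\Lambda<\infty$, the minimax loss is $N^{-1}\gamma^{(1+o(1))\log N/\log\log N}$. The constant $\gamma$ depends only on the number of risky assets and is the golden ratio for one asset. If neither quantity is restricted, the minimax loss does not tend to zero. The upper bounds are attained by trading the efficient portfolio of a maximum likelihood market chosen from a finite list.
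\end{abstract}

\noindent\textit{\textbf{Keywords:} Mean-variance portfolio selection, No-shorting, Hidden Markov regimes, Minimax rate, Wiener chaos, Trace identities}

\section{Introduction.}\label{sec1}

The mean--variance criterion of \citet{markowitz} was treated in continuous time as a linear-quadratic control problem by \citet{zhouli}. Two later additions bring the model closer to practice: a ban on short sales, and a Markov chain that moves the market between bull and bear phases. To use the resulting solution, an investor needs the expected returns in each regime, the switching rates and the current regime. Prices reveal none of these directly. This paper asks how much price data is needed to do almost as well as an investor who also sees only prices but knows the model.

For known coefficients the problem is well understood. \citet{lizhoulim} solved the no-shorting problem and \citet{zhouyin} the regime-switching problem. Cone constraints with random coefficients were treated by \citet{huzhou}, and together with observed regimes by \citet{hushixu}. An unobserved drift with a known law was studied by \citet{sass} for expected utility, and by \citet{xiongzhou} and \citet{defranco} for the mean--variance criterion.

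For unknown coefficients, \citet{wangzhou} introduced a reinforcement learning (RL) formulation. \citet{huang} proved a sublinear regret bound for the Sharpe ratio in an unconstrained Black--Scholes market. \citet{liwangzhou} added the no-shorting constraint. \citet{zlz}, whose paper is our starting point, added regime switching and named finite-sample guarantees for their actor--critic scheme as an open direction. Their policies take the current regime as an input. \citet{wuli} allow a hidden regime, but their Wonham filter needs parameters supplied from outside. We know of no earlier minimax rate for mean--variance learning with hidden regimes, with or without constraints.

The statistical literature shows why hidden regimes are delicate. The spectral method of \citet{hsu} needs rank conditions. Parameters become hard to estimate near models with independent observations \citep{abraham}, and likelihood ratio statistics diverge when too many regimes are fitted \citep{keribin}. \citet{han} avoid separation conditions by targeting prediction, and obtain the rate $\log n/n$ for a discrete hidden Markov model observed along one trajectory of length $n$. The work closest to ours in method concerns finite mixtures, in which the regime never changes. There \citet{gassiat} and \citet{doss} bound local entropies, the latter by comparing statistical distances with differences of finitely many moments. Section \ref{sec4} follows that plan.

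Two difficulties have to be overcome. First, the efficient portfolio is a nonsmooth functional of the whole price path, and the parameters that define it may not be identifiable. Its error therefore has to be controlled without estimating parameters. Second, the moments of a switching drift are functions of several time variables and are products of noncommuting matrices. If the switching rates are unbounded, these functions vary on arbitrarily short time scales. The finite-dimensional moment arguments for mixtures do not apply to them.

We assume a known constant interest rate and volatility, a market price of risk with a known bound, and $N$ independent price paths. Our contributions are the following.
\begin{itemize}
\item We determine the minimax loss in squared Sharpe ratio (Theorem \ref{thm:main}). For a fixed bound $L\ge 2$ on the number of regimes, it is of order $1/N$ if the switching rates are bounded and of order $\log\log N/N$ if they are not. For bounded rates and arbitrarily many regimes it is still $N^{-1+o(1)}$, and we identify the leading term of the $o(1)$. With neither bound, uniform learning is impossible. The lower bounds hold for all algorithms, including RL algorithms.

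\item We show that trading the no-shorting efficient portfolio of a wrong market costs at most a weighted squared Hellinger distance between the two laws of prices (Theorem \ref{thm:stab}). The constants do not depend on the number of regimes or on the generator.

\item We show that, for markets with at most $L$ regimes, the Hellinger and $\chi^2$ distances between price laws are controlled by the moment functions of the drift of order less than $4L^2$, uniformly over all generators (Theorem \ref{thm:comp}). The proof uses trace identities of matrix algebras.
\end{itemize}

Section \ref{sec2} sets up the learning problem and states the main theorem. Section \ref{sec3} studies the efficient portfolio, and Section \ref{sec4} the distances between markets. Section \ref{sec5} gives the algorithm and the upper bounds. Section \ref{sec6} proves the lower bounds, and Section \ref{sec7} concludes.

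\section{Problem Formulation and Preliminaries.}\label{sec2}

\subsection{The Mean-Variance Problem with Hidden Regimes.}

Fix a horizon $T>0$. Let $W$ be an $m$-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on a finite set, with initial law $\nu$ (a row vector) and generator $Q=(q_{ij})$. The market has a bond with interest rate $r$ and $m$ stocks with prices
$$
dS^k_t=S^k_t\,b^k(\alpha_t)\,dt+S^k_t\sum_{l=1}^m\sigma^{kl}dW^l_t,\qquad k=1,\dots,m .
$$

\begin{assumption}\label{as}
The rate $r$ and the invertible matrix $\sigma$ are known constants. The market price of risk $\rho(i):=\sigma^{-1}(b(i)-r\mathbf 1)$ satisfies $|\rho(i)|\le M$ for every regime $i$, where $M>0$ is known.
\end{assumption}

Assumption \ref{as} is in force throughout. Regimes with different values of $r$ or $\sigma\sigma^\top$ could be told apart instantly from prices, so only the drift is allowed to switch. Observing prices is equivalent to observing
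$$
R_t:=\int_0^t\rho(\alpha_s)\,ds+W_t .
$$
A \emph{market} is a triple $\vt=(\nu,Q,\rho)$. We write $\Theta(L,\Lambda)$ for the set of markets with at most $L$ regimes and $-q_{ii}\le\Lambda$ for all $i$. The value $L=\infty$ allows any finite number of regimes, and $\Lambda=\infty$ allows any generator. Different regimes may have equal drifts, and the chain may be reducible.

{\it Notation}.
\begin{itemize}
\item $\PP_\vt$ is the law of $R$ in the market $\vt$, $\PP_0$ is Wiener measure, and $Z_\vt=d\PP_\vt/d\PP_0$. The norm of $L^p(\PP_0)$ is $\|\cdot\|_p$.
\item $h(\vt,\vt')=\|\sqrt{Z_\vt}-\sqrt{Z_{\vt'}}\|_2$ and $\chi^2(\vt,\vt')=\E_0[(Z_\vt-Z_{\vt'})^2/Z_{\vt'}]$.
\item $c$ and $C$ are positive constants that may change from line to line. They depend only on $m,M,T,\sigma$, with two exceptions. In statements about a fixed finite $L$ they may also depend on $L$. In statements about $\Theta(\infty,\Lambda)$ with $\Lambda<\infty$ they may also depend on $\Lambda$.
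\end{itemize}

If $u_t\in\R^m_+$ is the vector of discounted amounts held in the stocks, discounted wealth satisfies $dx_t=u_t^\top\sigma\,dR_t$. Put $v=\sigma^\top u$ and $K=\sigma^\top\R^m_+$. Then
$$
x_T=x_0+G(v),\qquad G(v):=\int_0^Tv_t^\top dR_t .
$$
Let $\mathcal A$ be the set of $K$-valued processes $v$, predictable for the completed filtration $(\mathcal F_t)$ of $R$, such that $\int_0^T|v_t|^2dt$ has all moments under $\PP_0$. This class does not depend on the market. Replacing it by the usual square-integrable class under $\PP_\vt$ would not change the optimal value below, because $v$ can be truncated.

The mean--variance problem is to minimize $\operatorname{Var}_\vt[x_T]$ over $\mathcal A$ subject to $\E_\vt[x_T]=z$, where $z>x_0$. Since $\mathcal A$ is a cone, this amounts to maximizing the squared Sharpe ratio
$$
\mathrm{SR}^2(\vt,v):=\frac{(\max\{\E_\vt G(v),0\})^2}{\operatorname{Var}_\vt G(v)},\qquad 0/0:=0 .
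$$
The variance vanishes only if $G(v)=0$, because $\E_0G(v)=0$ and $\PP_\vt\sim\PP_0$. Minimizing a quadratic in $a$ gives
\begin{equation}\label{eq:sr}
\frac1{1+\mathrm{SR}^2(\vt,v)}=\min_{a\ge0}\E_\vt\big[(1-aG(v))^2\big].
\end{equation}
Hence the best squared Sharpe ratio is $\mathrm{SR}_*^2(\vt)=1/V_\vt-1$, where
\begin{equation}\label{eq:V}
V_\vt:=\inf_{v\in\mathcal A}\E_\vt\big[(1-G(v))^2\big].
\end{equation}
When $V_\vt<1$, the efficient frontier is $\operatorname{Var}_\vt[x_T]=(z-x_0)^2/\mathrm{SR}_*^2(\vt)$.

\subsection{The Learning Problem.}

The investor observes independent paths $R^{(1)},\dots,R^{(N)}$ with law $\PP_\vt$. A \emph{learning algorithm} is a measurable, possibly randomized, rule that turns them into a portfolio $\hat v\in\mathcal A$ for a new episode. A small investor can compute the wealth of any exploratory policy from prices. Thus every RL algorithm that interacts with the market for $N$ episodes without seeing the regime is covered. The loss and the minimax risk are
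$$
\Loss(\vt,v):=\mathrm{SR}_*^2(\vt)-\mathrm{SR}^2(\vt,v),\qquad
\Risk_N(L,\Lambda):=\inf_{\hat v}\sup_{\vt\in\Theta(L,\Lambda)}\E\big[\Loss(\vt,\hat v)\big],
$$
where the expectation is over the training data and the randomization.

Let $1/\gamma_m$ be the unique root in $(0,1)$ of $(1-x)^m=x^2$. For example, $\gamma_1=(1+\sqrt5)/2$ and $\gamma_2=2$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as} hold.
\begin{enumerate}
\item[(i)] Let $2\le L<\infty$. There are $c,C>0$, depending only on $m,M,T,\sigma,L$, such that for all $N\ge1$ and $\Lambda\in[0,\infty]$,
$$
c\,\frac{\log\log(e^e+\Lambda\wedge N)}{N}\le\Risk_N(L,\Lambda)\le C\,\frac{\log\log(e^e+\Lambda\wedge N)}{N}.
$$
\item[(ii)] Let $0<\Lambda<\infty$. As $N\to\infty$,
$$
\Risk_N(\infty,\Lambda)=\frac1N\,\gamma_m^{(1+o(1))\log N/\log\log N}.
$$
\item[(iii)] There is $c>0$ such that $c\le\Risk_N(\infty,\infty)\le e^{M^2T}$ for all $N\ge1$.
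\end{enumerate}
\end{theorem}

\begin{remark}
The upper bounds use only that $K$ is a closed convex cone. The lower bounds also use that $K$ has an interior point. The theorem therefore holds for every such constraint, including $K=\R^m$.
\end{remark}

\subsection{The Likelihood.}

Conditioning on $\alpha$ gives
\begin{equation}\label{eq:Z}
Z_\vt=\E_\alpha\exp\Big(\int_0^T\rho(\alpha_t)^\top dR_t-\frac12\int_0^T|\rho(\alpha_t)|^2dt\Big),
\end{equation}
where $\E_\alpha$ averages over the chain with $R$ held fixed. The stochastic integral is a finite sum of increments of $R$, so \eqref{eq:Z} defines $Z_\vt(R)\in(0,\infty]$ for every continuous path. For a bounded predictable process $\phi$ put
$$
Y^\phi_t:=\exp\Big(-\int_0^t\phi_s^\top dR_s-\frac12\int_0^t|\phi_s|^2ds\Big),\qquad Y^\phi:=Y^\phi_T .
$$
Call a positive random variable $\omega$ \emph{tame} if $\E_0[\omega^p]\le e^{C(1+p^2)}$ for all real $p$, with $C$ depending only on $m,M,T,\sigma$.

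\begin{lemma}\label{lem:tame}
The variables $Z_\vt$, and $Y^\phi$ with $|\phi|\le M$, are tame. So are sums, products and minima of two tame variables, and fixed real powers of one. If $\omega,\omega'$ are tame and $|X|$ is bounded by a tame variable, then for $N\ge2$,
\begin{equation}\label{eq:tame}
\E_0[\omega X^2]\le\tau_N\,\E_0[\omega'X^2]+N^{-2},\qquad\tau_N:=e^{C\sqrt{\log N}} .
\end{equation}
\end{lemma}

\begin{proof}
We have $(Y^\phi)^p\le Y^{p\phi}e^{|p(p-1)|M^2T/2}$ and $\E_0Y^{p\phi}=1$. For $p\notin(0,1)$, Jensen's inequality in \eqref{eq:Z} gives $\E_0Z_\vt^p\le e^{p(p-1)M^2T/2}$, and for $p\in(0,1)$ we have $\E_0Z^p_\vt\le1$. The closure properties follow from the Cauchy--Schwarz inequality and from the bound $2^{|p|}(\omega^p+\omega'^p)$ on the $p$-th power of a sum or minimum.

By Markov's inequality, $\PP_0(\omega/\omega'>e^t)\le e^{C-t^2/(4C)}$ for $t>0$. Outside this event, $\omega X^2\le e^t\omega'X^2$. By the Cauchy--Schwarz inequality, the event contributes at most $Ce^{-ct^2}$ to $\E_0[\omega X^2]$. Take $t$ to be a large multiple of $\sqrt{\log N}$.
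\end{proof}

We also use the Wiener chaos expansion of $Z_\vt$, a familiar tool in filtering \citep{lototsky}. Let $D_a$ be the diagonal matrix with entries $\rho^a(i)$. For $s\in\R_+^k$ and $a\in\{1,\dots,m\}^k$, put $t_l=s_1+\dots+s_l$ and define the \emph{moment function}
\begin{equation}\label{eq:f}
f^\vt_k(s,a):=\E\big[\rho^{a_1}(\alpha_{t_1})\cdots\rho^{a_k}(\alpha_{t_k})\big]=\nu\,e^{s_1Q}D_{a_1}\cdots e^{s_kQ}D_{a_k}\mathbf 1 .
\end{equation}
For a function $f(s,a)$ write
$$
J_k(f):=\sum_a\int_{0<t_1<\dots<t_k<T}f(s,a)\,dR^{a_1}_{t_1}\cdots dR^{a_k}_{t_k},\qquad
\|f\|^2:=\sum_a\int_{s_1+\dots+s_k\le T}f(s,a)^2ds .
$$
Expanding the stochastic exponential in \eqref{eq:Z} gives
\begin{equation}\label{eq:chaos}
Z_\vt=1+\sum_{k\ge1}J_k(f_k^\vt).
\end{equation}
Integrals of different orders are orthogonal in $L^2(\PP_0)$. By the It\^o isometry and hypercontractivity \citep[Chapter 1]{nualart},
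\begin{equation}\label{eq:hyp}
\|J_k(f)\|_2=\|f\|,\qquad\|J_k(f)\|_4\le3^{k/2}\|f\| .
\end{equation}

\section{The Efficient Portfolio and Its Stability.}\label{sec3}

It is known from \citet{huzhou} that the optimal portfolio is proportional to the gap between wealth and a target. We need a bound on the factor of proportionality that is uniform over markets, and we prove existence along the way. Since $\E_0[1-G(v)]=1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Vlow}
1\ge V_\vt\ge\frac1{\E_0[1/Z_\vt]}\ge e^{-M^2T}.
\end{equation}

\begin{theorem}\label{thm:opt}
For every market $\vt$ there is a predictable $K$-valued process $\phi_\vt$ with $|\phi_\vt|\le M$ such that $v_{\vt,t}:=Y_t^{\phi_\vt}\phi_{\vt,t}$ attains the infimum in \eqref{eq:V}. The variable $Y_\vt:=Y^{\phi_\vt}=1-G(v_\vt)$ satisfies
\begin{equation}\label{eq:growth}
\E_\vt[Y^2]-V_\vt\ge\E_\vt\big[(Y-Y_\vt)^2\big]\qquad\text{for all }Y=1-G(v),\ v\in\mathcal A .
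\end{equation}
If $\rho(i)\in K$ for every regime $i$, then $Y_\vt=V_\vt/Z_\vt$.
\end{theorem}

\begin{proof}
Write $Z=Z_\vt$. Call $\phi$ \emph{simple} if it is bounded and $K$-valued and, on each interval of a finite partition of $[0,T]$, equals a Borel function of the path up to the left endpoint.

\noindent{\it 1. Reduction to simple $\phi$.} We claim that $V_\vt$ is the infimum of $\E_\vt[(Y^\phi)^2]$ over simple $\phi$. Each such $Y^\phi$ is of the form $1-G(v)$ with $v\in\mathcal A$. Conversely, by truncation it suffices to consider bounded $v$ in \eqref{eq:V}. Let $Y_t=1-\int_0^tv^\top dR$, and stop trading when $Y_t$ first reaches $\varepsilon\in(0,1)$. This raises the cost by at most $\varepsilon^2$. The stopped process is $Y^\phi_t$, where $\phi=v/Y$ before stopping and $\phi=0$ afterwards. This $\phi$ is bounded and $K$-valued. Averaging it over the preceding interval of a fine grid gives uniformly bounded simple processes that converge to $\phi$ in $L^2(dt\otimes\PP_0)$. The corresponding exponentials converge in probability and have bounded moments of every order, so their costs converge.

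\noindent{\it 2. Truncation at level $M$.} Let $\phi$ be simple. We have $(Y^\phi)^2=Y^{2\phi}\exp(\int_0^T|\phi|^2dt)$, and $B=R+2\int_0^\cdot\phi\,dt$ is a Brownian motion under $Y^{2\phi}d\PP_0$. The map $R\mapsto B$ can be inverted one partition interval at a time. Hence $\phi(R)=\tilde\phi(B)$ for a simple $\tilde\phi$ with the same range, and
\begin{equation}\label{eq:girs}
\E_\vt[(Y^\phi)^2]=\E_0\Big[Z\Big(R-2\int_0^\cdot\tilde\phi\,dt\Big)\exp\Big(\int_0^T|\tilde\phi|^2dt\Big)\Big].
\end{equation}
By the same inversion, every simple $\tilde\phi$ arises in this way.

Replace $\tilde\phi$ by $\tilde\phi\min\{1,M/|\tilde\phi|\}$. By \eqref{eq:Z}, $Z(y+\int_0^\cdot g\,dt)\le Z(y)\exp(M\int_0^T|g|dt)$ for every path $y$ and bounded $g$. So the integrand in \eqref{eq:girs} is multiplied by at most
$$
\exp\Big(\int_0^T\big[2M(|\tilde\phi|-M)-(|\tilde\phi|^2-M^2)\big]\mathbb I_{\{|\tilde\phi|>M\}}dt\Big)\le1 .
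$$
Thus $V_\vt$ is the infimum of $\E_0[ZY^2]$ over $\mathcal Y:=\{Y^\phi:\phi\text{ predictable},\ \phi\in K,\ |\phi|\le M\}$.

\noindent{\it 3. Existence.} The set $\mathcal Y$ consists of the variables $1-G(v)$ with $v\in L^2(dt\otimes\PP_0)$, $v_t\in K$ and $|v_t|\le M(1-\int_0^tv^\top dR)$. By the It\^o isometry it is closed and convex in $L^2(\PP_0)$. It is also bounded, hence weakly compact. The cost is convex and, by Fatou's lemma, lower semicontinuous. So it has a minimizer $Y_\vt\in\mathcal Y$. By Step 2, $Y_\vt$ also minimizes the cost over the convex set $\{1-G(v):v\in\mathcal A\}$. The first-order condition $\E_\vt[Y_\vt(Y-Y_\vt)]\ge0$ is \eqref{eq:growth}.

\noindent{\it 4. Drifts in the cone.} Let $\rho(i)\in K$ for all $i$, and put $Y=Z^{-1}/\E_0[Z^{-1}]$. The Malliavin derivative $\mathbf D_tZ$ is obtained by inserting the factor $\rho(\alpha_t)$ in \eqref{eq:Z}. So $\mathbf D_tZ\in K$ and $|\mathbf D_tZ|\le MZ$. Since $Z$ is tame, the chain rule and the Clark--Ocone formula \citep[Chapter 1]{nualart} give $Y=1-G(v)$ with $v_t=\E_0[Y\,\mathbf D_tZ/Z\mid\mathcal F_t]$. This $v$ belongs to $\mathcal A$, and $\E_\vt[Y^2]=1/\E_0[Z^{-1}]$. By \eqref{eq:Vlow} and \eqref{eq:growth}, $Y=Y_\vt=V_\vt/Z$.
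\end{proof}

\begin{theorem}\label{thm:stab}
For any two markets $\vt$ and $\vt'$,
\begin{equation}\label{eq:stab}
\Loss(\vt,v_{\vt'})\le e^{2M^2T}\,\E_0\Big[(Y_\vt+Y_{\vt'})^2\,\frac{(Z_\vt-Z_{\vt'})^2}{Z_\vt+Z_{\vt'}}\Big].
\end{equation}
In particular, $\Loss(\vt,v_{\vt'})\le C\|Z_\vt-Z_{\vt'}\|_4^2$, and $\Loss(\vt,v_{\vt'})\le C\big(\tau_Nh(\vt,\vt')^2+N^{-2}\big)$ for all $N\ge2$.
\end{theorem}

\begin{proof}
Use primes for the objects of $\vt'$. Let
$$
\Gamma:=\big(\E_\vt[Y'^2]-V\big)+\big(\E_{\vt'}[Y^2]-V'\big)=\E_0\big[(Z-Z')(Y'-Y)(Y'+Y)\big].
$$
Applying \eqref{eq:growth} in both markets gives $\E_0[(Z+Z')(Y'-Y)^2]\le\Gamma$. By the Cauchy--Schwarz inequality, $\Gamma^2$ is at most $\Gamma$ times the expectation in \eqref{eq:stab}. So $\Gamma$ is at most that expectation. By \eqref{eq:sr} and \eqref{eq:Vlow},
$$
\Loss(\vt,v_{\vt'})\le\frac1V-\frac1{\E_\vt[Y'^2]}\le\frac\Gamma{V^2}\le e^{2M^2T}\Gamma .
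$$
The last two bounds follow from Lemma \ref{lem:tame} and $(Z-Z')^2/(Z+Z')\le2(\sqrt Z-\sqrt{Z'})^2$.
\end{proof}

\begin{remark}
The bound is quadratic even where the constraint binds, and it involves only the two laws of prices. Markets with very different parameters may be exchanged as long as their prices have similar laws.
\end{remark}

\section{Distances between Hidden-Regime Markets.}\label{sec4}

\subsection{A Moment Comparison Theorem.}

We use the Nagata--Higman theorem with the bound of \citet{razmyslov}: if an associative algebra without unit over a field of characteristic zero satisfies $x^n=0$ for all $x$, then every product of $n^2$ of its elements vanishes; see \citet{drensky}. The following consequence is due to \citet{procesi} and \citet{razmyslov}. We include its derivation because we need the multilinear form.

\begin{lemma}\label{lem:pi}
Let $\ell=n^2$. There is an identity, valid for all $n\times n$ real matrices $X_1,\dots,X_\ell$, that expresses $X_1\cdots X_\ell$ as a linear combination with constant coefficients of terms
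$$
\tr(P_1)\cdots\tr(P_j)\,P_0,\qquad j\ge1 .
$$
Here $P_0,\dots,P_j$ are products of the $X_l$ that together use each $X_l$ exactly once, and only $P_0$ may be empty.
\end{lemma}

\begin{proof}
Work in the free algebra without unit on $x_1,\dots,x_\ell$ over $\mathbb Q$. By the theorem just quoted, $x_1\cdots x_\ell$ lies in the ideal generated by all $n$-th powers. It is therefore a linear combination of elements
$$
y'\Big(\sum_{\pi}y_{\pi(1)}\cdots y_{\pi(n)}\Big)y'',
$$
where $\pi$ runs over permutations, $y_1,\dots,y_n$ are nonempty words, and $y',y''$ are possibly empty words. Each such element is homogeneous in every letter, so we may keep only those that use each letter once.

Now substitute matrices. By the Cayley--Hamilton theorem and Newton's identities, $X^n$ is a linear combination of terms $\tr(X^{i_1})\cdots\tr(X^{i_j})X^{i_0}$ of total degree $n$, with $j\ge1$ and $i_1,\dots,i_j\ge1$. Take $X=\sum_it_iy_i$ and compare the coefficients of $t_1\cdots t_n$. This puts the sum over $\pi$ in the required form.
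\end{proof}

In this subsection and the next, fix $2\le L<\infty$ and put $\ell=4L^2$. By adding regimes that are never visited, we may assume that every market has exactly $L$ regimes. Define the pseudometric
$$
d(\vt,\vt')^2:=\sum_{j=1}^{\ell-1}\|f_j^\vt-f_j^{\vt'}\|^2 .
$$

\begin{theorem}\label{thm:comp}
For all $\vt,\vt'\in\Theta(L,\infty)$,
$$
\|Z_\vt-Z_{\vt'}\|_4\le C\,d(\vt,\vt'),\qquad c\,d(\vt,\vt')^2\le h(\vt,\vt')^2\le\chi^2(\vt,\vt')\le C\,d(\vt,\vt')^2 .
$$
\end{theorem}

\begin{proof}
Put $g_k=f_k^\vt-f_k^{\vt'}$ and $d=d(\vt,\vt')$. Let $\tilde\nu=(\nu,-\nu')$, $\tilde Q=\operatorname{diag}(Q,Q')$ and $\tilde D_a=\operatorname{diag}(D_a,D_a')$. By \eqref{eq:f},
\begin{equation}\label{eq:g}
g_k(s,a)=\tilde\nu X_1\cdots X_k\mathbf 1,\qquad X_l:=e^{s_l\tilde Q}\tilde D_{a_l}.
\end{equation}
The matrices $e^{s\tilde Q}$ are stochastic. So each $X_l$ has absolute row sums at most $M$, whatever the generators are, and the trace of a product of $i$ of them is at most $2LM^i$ in absolute value.

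Apply Lemma \ref{lem:pi} with $n=2L$ to the first $\ell$ factors, and repeat on every resulting product of length at least $\ell$. Each round shortens the products, so at most $k$ rounds occur. Empty products contribute nothing, because $\tilde\nu\mathbf 1=0$. Bounding the traces, we obtain
$$
|g_k(s,a)|\le\sum_I\kappa_I\,|g_{|I|}(s_I,a_I)|,\qquad\sum_I\kappa_I\le C^k .
$$
Here $I$ runs over ordered lists of distinct indices in $\{1,\dots,k\}$ with $1\le|I|<\ell$, and the numbers $\kappa_I\ge0$ do not depend on $(s,a)$.

If $s_1+\dots+s_k\le T$, then both $s_I$ and the remaining coordinates have sum at most $T$. For $|I|=j$, the function $(s,a)\mapsto g_j(s_I,a_I)$ therefore has norm at most $\|g_j\|\big((mT)^{k-j}/(k-j)!\big)^{1/2}$. Since $k!/(k-j)!\le k^\ell\le C^k$, we get
$$
\|g_k\|\le\frac{C^k}{\sqrt{k!}}\,d\qquad\text{for all }k\ge1 .
$$
Now \eqref{eq:chaos} and \eqref{eq:hyp} give the first claim. With $X=Z_\vt-Z_{\vt'}$, H\"older's inequality gives
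$$
d\le\|X\|_2\le\|X\|_1^{1/3}\|X\|_4^{2/3}\le C\|X\|_1^{1/3}d^{2/3}.
$$
Hence $d\le C\|X\|_1\le2Ch$. Finally, $h^2\le\chi^2\le\|X\|_4^2\|1/Z_{\vt'}\|_2\le Cd^2$.
\end{proof}

\subsection{Local Entropy for a Bounded Number of Regimes.}

We use the theorem of \citet{dmitriev} that every eigenvalue $x+iy$ of an $L\times L$ stochastic matrix satisfies $|y|\le(1-x)\cot(\pi/L)$. Applied to $I+\varepsilon Q$ for small $\varepsilon$, it shows that every eigenvalue $\mu$ of a generator satisfies
\begin{equation}\label{eq:sector}
\re\mu\le0,\qquad|\im\mu|\le L\,|\re\mu| .
\end{equation}
If the exit rates are at most $\Lambda$, then also $|\mu|\le2\Lambda$.

\begin{lemma}\label{lem:local}
Let $\Lambda\in[0,\infty]$, $N\ge1$ and $\delta\ge N^{-1/2}$. Every closed $d$-ball of radius $\delta$ in $\Theta(L,\Lambda)$ can be covered by $C\log^{2L}(e+\Lambda\wedge N)$ closed $d$-balls of radius $\delta/2$ in $\Theta(L,\Lambda)$. The constant does not depend on $\Lambda$, $N$ or $\delta$.
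\end{lemma}

\begin{proof}
\noindent{\it 1. Passing to the half-line.} Let $\tilde Q$ be as in \eqref{eq:g}, and let $g(s)$ be a linear combination of the entries of $e^{s\tilde Q}$. Put $t_0=T/(2L\ell)$. The eigenvalues of $e^{t_0\tilde Q}$ lie in the closed unit disc. So the Cayley--Hamilton theorem gives
$$
g(s+2Lt_0)=\sum_{i=0}^{2L-1}c_i\,g(s+it_0),\qquad\sum_i|c_i|\le4^L .
$$
By induction, the $L^2$ norm of $g$ on $(it_0,(i+1)t_0)$ is at most $4^{Li}\|g\|_{L^2(0,T/\ell)}$. Fix $\beta\ge1$ with $4^Le^{-\beta t_0}\le1/2$. Then
\begin{equation}\label{eq:turan}
\|e^{-\beta s}g\|_{L^2(\R_+)}\le2\|g\|_{L^2(0,T/\ell)} .
\end{equation}
Let $F_\vt=(e^{-\beta(s_1+\dots+s_j)}f_j^\vt(s,a))_{j<\ell}$, an element of the complex Hilbert space $\mathcal H=\bigoplus_{1\le j<\ell}L^2(\R_+^j\times\{1,\dots,m\}^j)$. Apply \eqref{eq:turan} to \eqref{eq:g} in each variable. Since the cube $(0,T/\ell)^j$ lies in the simplex, we get
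\begin{equation}\label{eq:equiv}
e^{-\beta T}d(\vt,\vt')\le\|F_\vt-F_{\vt'}\|_{\mathcal H}\le2^\ell d(\vt,\vt') .
\end{equation}

\noindent{\it 2. An orthonormal expansion.} Let $\vt'$ be the centre of the ball and $\vt$ a point in it. Let $\lambda_1,\dots,\lambda_{2L}$ be the eigenvalues of $\beta I-\tilde Q$, with multiplicity and ordered by increasing real part. By \eqref{eq:sector},
\begin{equation}\label{eq:region}
1\le\re\lambda_k\le\beta+2\Lambda,\qquad|\im\lambda_k|\le L\re\lambda_k .
\end{equation}
Define functions $\psi_1,\dots,\psi_{2L}$ on $\R_+$ by their Laplace transforms
\begin{equation}\label{eq:tm}
\hat\psi_k(\zeta)=\frac{\sqrt{2\re\lambda_k}}{\zeta+\lambda_k}\prod_{i<k}\frac{\zeta-\bar\lambda_i}{\zeta+\lambda_i}.
\end{equation}
This is the Takenaka--Malmquist system \citep{takenaka}. It is orthonormal in $L^2(\R_+)$, because the factors in the product have modulus one on the imaginary axis and the $i$-th factor vanishes at $\bar\lambda_i$. By counting dimensions, it spans all functions whose transform is a polynomial of degree less than $2L$ divided by $\prod_i(\zeta+\lambda_i)$. These include the entries of $e^{-\beta s}e^{s\tilde Q}$.

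By \eqref{eq:g}, each component $(j,a)$ of $F_\vt-F_{\vt'}$ is therefore a linear combination of the orthonormal functions $\psi_{k_1}\otimes\dots\otimes\psi_{k_j}$. There are at most $C$ coefficients in all. By \eqref{eq:equiv}, each has modulus at most $2^\ell\delta$.

\noindent{\it 3. Discarding fast time scales.} The factor $(\zeta-\bar\lambda)/(\zeta+\lambda)=1-2\re\lambda/(\zeta+\lambda)$ is the Laplace transform of a measure of total variation $3$. Hence $\|\psi_k\|_{L^1}\le C(\re\lambda_k)^{-1/2}$. Since $|F_\vt-F_{\vt'}|\le C$ pointwise, the coefficient of any tensor that contains $\psi_k$ has modulus at most $C(\re\lambda_k)^{-1/2}$.

Fix $\eta\in(0,1/2)$ and discard all tensors that contain some $\psi_k$ with $\re\lambda_k>N/\eta^2$. The error in $\mathcal H$ is at most $C\eta N^{-1/2}\le C\eta\delta$. Because of the ordering, the remaining tensors depend only on those $\lambda_k$ with $\re\lambda_k\le N/\eta^2$.

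\noindent{\it 4. Rounding.} Split the part of the region \eqref{eq:region} with $\re\lambda\le N/\eta^2$ according to the dyadic size of $\re\lambda$. This yields a set of at most $C_\eta\log(e+\Lambda\wedge N)$ points such that every $\lambda$ in that part is within $\eta\re\lambda$ of one of them. Round the remaining $\lambda_k$ to this set.

For imaginary $\zeta$, each of $\zeta+\lambda_k$, $\zeta-\bar\lambda_k$ and $\re\lambda_k$ changes by a relative amount of at most $\eta$. By \eqref{eq:tm} and Plancherel's theorem, each remaining $\psi_k$ moves by at most $C\eta$ in $L^2(\R_+)$. Finally, round the coefficients to precision $\eta\delta$, for which there are at most $C_\eta$ outcomes.

Thus $F_\vt-F_{\vt'}$ is within $C\eta\delta$ of one of at most $C_\eta\log^{2L}(e+\Lambda\wedge N)$ points of $\mathcal H$, where $C$ does not depend on $\eta$. Take $\eta$ to be a small constant. By \eqref{eq:equiv}, two markets assigned to the same point are then at distance at most $\delta/2$. Choose one market from each nonempty class as a centre.
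\end{proof}

\subsection{Entropy for an Unrestricted Number of Regimes.}

The matrices $D_a$ commute with each other. So a word with $k$ letters from $D_1,\dots,D_m$ and $j$ letters $Q$ can be written as $D^{\beta_0}QD^{\beta_1}\cdots QD^{\beta_j}$, where $\beta_0,\dots,\beta_j$ are multi-indices of total degree $k$. The number of these normal forms is
$$
A(k,j):=\binom{k+m(j+1)-1}{k}.
$$
Give such a word the \emph{weight} $k+2j$, and put $A_n=\sum_{k+2j=n}A(k,j)$. Then
$$
\sum_{n\ge0}A_nx^n=\sum_{j\ge0}\frac{x^{2j}}{(1-x)^{m(j+1)}}=\frac1{(1-x)^m-x^2}.
$$
The denominator has a simple zero at $1/\gamma_m$. At every other complex $x$ with $|x|\le1/\gamma_m$ we have $|1-x|^m>(1-1/\gamma_m)^m\ge|x|^2$. Hence $A_n/\gamma_m^n$ converges to a positive limit, and
\begin{equation}\label{eq:count}
c\gamma_m^n\le A_n\le C\gamma_m^n .
\end{equation}

\begin{lemma}\label{lem:global}
Let $0<\Lambda<\infty$. For each $N$ there is a finite set $\mathcal S\subset\Theta(\infty,\Lambda)$ such that every $\vt\in\Theta(\infty,\Lambda)$ has some $\vt'\in\mathcal S$ with $\chi^2(\vt,\vt')\le C/N$, and
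$$
\log|\mathcal S|\le\gamma_m^{(1+o(1))\log N/\log\log N}\qquad(N\to\infty).
$$
\end{lemma}

\begin{proof}
Expanding the exponentials in \eqref{eq:f}, we write $Z_\vt-1$ as a sum, over $k\ge1$, $a\in\{1,\dots,m\}^k$ and $j_1,\dots,j_k\ge0$, of the terms
$$
\big(\nu Q^{j_1}D_{a_1}\cdots Q^{j_k}D_{a_k}\mathbf 1\big)\int_{0<t_1<\dots<t_k<T}\prod_{l=1}^k\frac{s_l^{j_l}}{j_l!}\,dR_{t_1}^{a_1}\cdots dR^{a_k}_{t_k}.
$$
Let $j=\sum_lj_l$ and $n=k+2j$. The coefficient is at most $(2\Lambda)^jM^k\le C^n$ in absolute value, whatever the number of regimes. By Dirichlet's integral, the squared $L^2$ norm of the iterated integral is
$$
\frac{T^n}{n!}\prod_l\binom{2j_l}{j_l}\le\frac{(2T)^n}{n!}.
$$
There are at most $C^n$ terms of weight $n$. By \eqref{eq:hyp}, the $L^4$ norms of all the iterated integrals have a finite sum, and the terms of weight greater than $n$ contribute at most $C^n/\sqrt{n!}$ in $L^4$.

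Choose the least $n$ for which this is at most $N^{-1/2}$. Then $n\sim\log N/\log\log N$. A coefficient depends only on the normal form of its word. By \eqref{eq:count}, the terms of weight at most $n$ are therefore described by at most $C\gamma_m^n$ numbers in $[-C^n,C^n]$.

Partition the range of these numbers into cubes of side $N^{-1/2}$, and put one market from each occupied cube into $\mathcal S$. Then $\log|\mathcal S|\le C\gamma_m^n(n+\log N)$. Two markets in the same cube satisfy $\|Z_\vt-Z_{\vt'}\|_4\le CN^{-1/2}$, and hence $\chi^2(\vt,\vt')\le C/N$.
\end{proof}

\section{A Learning Algorithm.}\label{sec5}

The algorithm fits the law of prices by maximum likelihood over a finite list of markets, and then trades the efficient portfolio of the fitted market. The analysis of the fitting step follows the classical method of \citet{lecam} and \citet{birge}. Write $D_N=\log\log(e^e+\Lambda\wedge N)\ge1$. The list $\mathcal S$ is chosen as follows.
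\begin{itemize}
\item If $L<\infty$, put $\varepsilon=(D_N/N)^{1/2}$ and let $\mathcal S$ be a maximal subset of $\Theta(L,\Lambda)$ whose points are at mutual $d$-distance greater than $\varepsilon$. It is finite by Lemma \ref{lem:local}, since $d$ is bounded.
\item If $L=\infty$ and $0<\Lambda<\infty$, let $\mathcal S$ be the set of Lemma \ref{lem:global}.
\end{itemize}

\begin{algorithm}[h]
\caption{No-Shorting Mean-Variance Learning with Hidden Regimes}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} paths $R^{(1)},\dots,R^{(N)}$ and the list $\mathcal S$.
\State Choose $\hat\vt\in\mathcal S$ to maximize $\sum_{i=1}^N\log Z_{\hat\vt}(R^{(i)})$.
\State Solve \eqref{eq:V} in the market $\hat\vt$ to obtain the process $\phi_{\hat\vt}$ of Theorem \ref{thm:opt}.
\State \textbf{return} the feedback portfolio $u_t=(w-x_t)(\sigma^\top)^{-1}\phi_{\hat\vt,t}$, for any chosen $w>x_0$.
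\end{algorithmic}
\end{algorithm}

Under this portfolio $w-x_t=(w-x_0)Y_t^{\phi_{\hat\vt}}>0$. So $u_t\in\R^m_+$ and $\sigma^\top u=(w-x_0)v_{\hat\vt}$. The loss is $\Loss(\vt,v_{\hat\vt})$ for every choice of $w$.

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
Let $\vt$ be the true market and let $\vt_1,\vt_2\in\mathcal S$. By the Cauchy--Schwarz and Jensen inequalities,
\begin{align*}
\E_\vt\big[(Z_{\vt_1}/Z_{\vt_2})^{1/4}\big]
&\le\big(\E_\vt[(Z_{\vt_1}/Z_\vt)^{1/2}]\big)^{1/2}\big(\E_\vt[Z_\vt/Z_{\vt_2}]\big)^{1/4}\\
&=\big(1-\tfrac12h(\vt,\vt_1)^2\big)^{1/2}\big(1+\chi^2(\vt,\vt_2)\big)^{1/4}.
\end{align*}
If $\hat\vt=\vt_1$, the likelihood of $\vt_1$ is at least that of $\vt_2$. So Markov's inequality gives
\begin{equation}\label{eq:mle}
\PP(\hat\vt=\vt_1)\le\exp\Big(\frac N4\Big[\min_{\vt_2\in\mathcal S}\chi^2(\vt,\vt_2)-h(\vt,\vt_1)^2\Big]\Big).
\end{equation}

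\noindent{\it 1. Part (i).} By maximality, some point of $\mathcal S$ is within $d$-distance $\varepsilon$ of $\vt$. By Theorem \ref{thm:comp}, the right side of \eqref{eq:mle} is at most $\exp(CD_N-cNd(\vt,\vt_1)^2)$.

Apply Lemma \ref{lem:local} $k+1$ times. The ball of radius $2^k\varepsilon$ around $\vt$ is covered by $e^{C(k+1)D_N}$ balls of radius $\varepsilon/2$, and each of these contains at most one point of $\mathcal S$. Hence
$$
\PP\big(2^{k-1}\varepsilon<d(\vt,\hat\vt)\le2^k\varepsilon\big)\le\exp\big(D_N[C(k+1)-c4^k]\big).
$$
For $k$ larger than a constant, this is at most $\exp(-c4^k/2)$. Summing over $k$ gives $\E[d(\vt,\hat\vt)^2]\le C\varepsilon^2$. By Theorems \ref{thm:stab} and \ref{thm:comp}, $\E[\Loss(\vt,v_{\hat\vt})]\le CD_N/N$.

\noindent{\it 2. Part (ii).} By \eqref{eq:mle} and Lemma \ref{lem:global}, $\PP(Nh(\vt,\hat\vt)^2>x)\le C|\mathcal S|e^{-x/4}$. So $\E[h(\vt,\hat\vt)^2]\le C(1+\log|\mathcal S|)/N$. Theorem \ref{thm:stab} gives
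$$
\E[\Loss(\vt,v_{\hat\vt})]\le C\tau_N(1+\log|\mathcal S|)/N .
$$
This is the claimed bound, because $\log\tau_N=o(\log N/\log\log N)$.

\noindent{\it 3. Part (iii).} By \eqref{eq:Vlow}, the loss never exceeds $e^{M^2T}$.
\end{proof}

\begin{remark}
To aim at a mean $z>x_0$ when $V_{\hat\vt}<1$, take $w=x_0+(z-x_0)/(1-V_{\hat\vt})$. Optimality of $v_{\hat\vt}$ among its multiples gives $\E_{\hat\vt}[Y_{\hat\vt}]=V_{\hat\vt}$, so the mean is $z$ in the fitted market. In the true market, given the training data,
$$
|\E_\vt[x_T]-z|=(w-x_0)\,\big|\E_0[(Z_\vt-Z_{\hat\vt})Y_{\hat\vt}]\big|\le C(w-x_0)\,h(\vt,\hat\vt).
$$
\end{remark}

\section{Lower Bounds.}\label{sec6}

\subsection{Reduction to Testing.}

Fix $\bar\rho$ in the interior of $K$ with $|\bar\rho|=M/2$. Fix $\delta_0\in(0,M/8]$ such that the closed ball of radius $\delta_0$ around $\bar\rho$ lies in $K$. Call a market \emph{centred} if $\xi(i):=\rho(i)-\bar\rho$ satisfies $|\xi(i)|\le\delta_0$ for all $i$ and $\E[\xi(\alpha_t)]=0$ for all $t$.

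Let $\bar\PP=\bar Z\,\PP_0$ be the law of $R$ under the constant drift $\bar\rho$. Then $B_t=R_t-\bar\rho t$ is a $\bar\PP$-Brownian motion. The density $U_\vt:=Z_\vt/\bar Z$ is given by \eqref{eq:Z}, \eqref{eq:f} and \eqref{eq:chaos} with $(\xi,B)$ in place of $(\rho,R)$. Since $\bar Z$ is tame, \eqref{eq:tame} also holds under $\bar\PP$.

The next lemma shows that a portfolio cannot be nearly efficient in two centred markets unless their price laws are close.

\begin{lemma}\label{lem:two}
For any centred markets $\vt,\vt'$ there is a tame $\omega$ such that for all $v\in\mathcal A$,
$$
\Loss(\vt,v)+\Loss(\vt',v)\ge\bar\E\big[\omega(U_\vt-U_{\vt'})^2\big]\ge c\,\big(\bar\E|U_\vt-U_{\vt'}|\big)^2 .
$$
\end{lemma}

\begin{proof}
Let $\varepsilon^2$ be the left side, and use primes for the objects of $\vt'$. Let $a,a'\ge0$ attain the minimum in \eqref{eq:sr} in the two markets. Both $V$ and that minimum are at most $1$. So Theorem \ref{thm:opt} gives
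$$
\Loss(\vt,v)\ge\E_\vt[(1-aG(v))^2]-V\ge\E_0\big[Z\,(1-aG(v)-V/Z)^2\big],
$$
and likewise for $\vt'$. By symmetry assume $a'=\kappa a$ with $\kappa\in[0,1]$. Eliminating $G(v)$, we find that $X:=\kappa(1-V/Z)-(1-V'/Z')$ satisfies $\E_0[(Z\wedge Z')X^2]\le2\varepsilon^2$. Put
\begin{equation}\label{eq:Xi}
\Xi:=\bar ZUU'X=(\kappa-1)\bar ZUU'+(V'-\kappa V)U'+V'(U-U') .
\end{equation}
Then $\bar\E[\omega_1\Xi^2]\le2\varepsilon^2$, where $\omega_1=(U\wedge U')/(\bar ZUU')^2$ is tame and symmetric in the two markets. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tests}
\big|\bar\E[\Xi\,\bar\rho^\top B_T]\big|\le C\varepsilon,\qquad|\bar\E[\Xi]|\le C\varepsilon .
\end{equation}

Since the markets are centred, $\bar\E[UB_T]=\bar\E[U'B_T]=0$. The variable $\bar ZUU'$ is a mixture, with positive weights, of exponentials $\exp(\int_0^Tg^\top dB)$ with deterministic $g$ satisfying $|g-\bar\rho|\le2\delta_0$. Therefore
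$$
\bar\E[\bar ZUU'\,\bar\rho^\top B_T]\ge T|\bar\rho|(|\bar\rho|-2\delta_0)\,\bar\E[\bar ZUU']\ge c .
$$
The first bound in \eqref{eq:tests} now gives $|\kappa-1|\le C\varepsilon$. Since $\bar\E U=\bar\E U'=1$, the second gives $|V'-\kappa V|\le C\varepsilon$.

Returning to \eqref{eq:Xi} and using $V'\ge e^{-M^2T}$, we get $\bar\E[\omega_1(U-U')^2]\le C\varepsilon^2$. Take $\omega=\omega_1/C$. The last inequality of the lemma follows from the Cauchy--Schwarz inequality and $\bar\E[1/\omega]\le C$.
\end{proof}

We use Fano's inequality \citep[Chapter 2]{tsybakov} in the following form. Suppose that $\Theta(L,\Lambda)$ contains markets $\vt_1,\dots,\vt_H$, with $H\ge16$, and that for some probability measure $\PP_*$ and some $s>0$,
\begin{equation}\label{eq:fano}
N\,\mathrm{KL}(\PP_{\vt_i}\|\PP_*)\le\tfrac14\log H,\qquad\Loss(\vt_i,v)+\Loss(\vt_j,v)\ge2s
\end{equation}
for all $i\ne j$ and $v\in\mathcal A$. Then $\Risk_N(L,\Lambda)\ge s/2$. Indeed, the test that minimizes $\Loss(\vt_i,\hat v)$ over $i$ errs with average probability at least $1-\frac14-\log2/\log H\ge\frac12$, and an error forces a loss of at least $s$. We bound the Kullback--Leibler divergence $\mathrm{KL}$ by the $\chi^2$ divergence throughout.

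\subsection{Two Regimes with an Unknown Time Scale.}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(i)]
Fix a unit vector $\mathbf e$. Consider two regimes with $\xi=\pm a\mathbf e$, uniform initial law, and both switching rates equal to $\lambda\ge0$. This market is centred if $a\le\delta_0$. Expand $U$ in iterated integrals of the scalar Brownian motion $\mathbf e^\top B$. The odd moment functions vanish, and
$$
f_{2k}(s)=a^{2k}e^{-2\lambda(s_2+s_4+\dots+s_{2k})}.
$$
Let $n_\lambda$ be the norm of $e^{-2\lambda s_2}$ on $\{s_1+s_2\le T\}$. Then $c\le(1+\lambda)n_\lambda^2\le C$. For $\varepsilon\in(0,1]$ take $a^2=\varepsilon/n_\lambda$. We have
$$
\|f_{2k}\|^2\le a^{4k}\Big(\int_0^Te^{-4\lambda s}ds\Big)^k\frac{T^k}{k!}\le\frac{(C\varepsilon^2)^k}{k!}.
$$
So, uniformly in $\lambda$,
\begin{equation}\label{eq:tele}
U=1+\varepsilon\Psi_\lambda+O(\varepsilon^2)\quad\text{in }L^2(\bar\PP),
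\end{equation}
where $\Psi_\lambda$ is a unit vector in the second Wiener chaos. In particular $\mathrm{KL}(\PP_\vt\|\bar\PP)\le C\varepsilon^2$. By \eqref{eq:hyp} and H\"older's inequality, the $L^1$ and $L^2$ norms are equivalent on the second chaos.

\noindent{\it 1. The bound $c/N$.} Take $\lambda=0$ and the sixteen values $\varepsilon_i=i(c_0/N)^{1/2}$, $1\le i\le16$, with $c_0$ a small constant. By \eqref{eq:tele}, the densities are at mutual $L^1$ distance at least $c(c_0/N)^{1/2}$. Lemma \ref{lem:two} and \eqref{eq:fano} give $\Risk_N(L,\Lambda)\ge c/N$ for every $\Lambda$. This proves the claim when $\Lambda\wedge N$ is at most a given constant.

\noindent{\it 2. Many time scales.} For $1\le\lambda\le\lambda'$,
$$
\bar\E[\Psi_\lambda\Psi_{\lambda'}]\le\frac{T}{2(\lambda+\lambda')n_\lambda n_{\lambda'}}\le C\sqrt{\lambda/\lambda'} .
$$
Choose a constant $\lambda_*\ge2$ such that this is at most $1/2$ when $\lambda'/\lambda\ge\lambda_*$. Suppose that $\Lambda\wedge N\ge\lambda_*^{64}$, and take
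$$
H=\Big\lfloor\frac{\log(\Lambda\wedge N)}{4\log\lambda_*}\Big\rfloor,\qquad\lambda_i=\lambda_*^i\quad(1\le i\le H),\qquad\varepsilon^2=\frac{c_0\log H}N .
$$
Then $H\ge16$ and $\lambda_i\le\Lambda\wedge N^{1/4}$. So $a^2\le C\varepsilon N^{1/8}\le C\sqrt{c_0}$, and for small $c_0$ the markets are centred and belong to $\Theta(2,\Lambda)$.

The vectors $\Psi_{\lambda_i}$ are at mutual $L^2$ distance at least $1$. By \eqref{eq:tele}, the densities are at mutual $L^1$ distance at least $c\varepsilon$ when $c_0$ is small. Lemma \ref{lem:two} and \eqref{eq:fano} give $\Risk_N(L,\Lambda)\ge c\log H/N\ge cD_N/N$.
\end{proof}

\subsection{An Unrestricted Number of Regimes.}

For part (ii) we show that the densities contain a Euclidean ball of high dimension. The construction perturbs moments of one order while fixing all lower ones, as is customary for Gaussian mixtures \citep{wuyang}.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(ii)]
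Let $n\ge\Lambda T$ be a large integer. By \eqref{eq:count}, there are $k,j$ with $k+2j=n$ such that $A:=A(k,j)$ satisfies $c\gamma_m^n/n\le A\le C\gamma_m^n$. For large $n$ this forces $k\ge2$.

\noindent{\it 1. The markets.} Put $\delta_1=\delta_0/\sqrt m$. Let $X=(X_0,\dots,X_j)$, with $X_i\in[-\delta_1,\delta_1]^m$, have a finitely supported law $\pi$ with mean zero. Let $\Pi$ be an independent Poisson process of rate $\Lambda$. Take $\alpha_t=(X,\Pi_t\wedge(j+1))$, with $\xi(\alpha_t)=X_{\Pi_t}$ if $\Pi_t\le j$ and $\xi(\alpha_t)=0$ otherwise.

This is a centred market in $\Theta(\infty,\Lambda)$. Its density $U$ is linear in $\pi$. The moment function of order $k$ of $\xi$ is
\begin{equation}\label{eq:poisson}
f_k(s,a)=e^{-\Lambda(s_1+\dots+s_k)}\sum_{j_1+\dots+j_k\le j}\ \prod_{l=1}^k\frac{(\Lambda s_l)^{j_l}}{j_l!}\int\prod_{l=1}^kx^{a_l}_{j_1+\dots+j_l}\,\pi(dx),
\end{equation}
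where $x_i^a$ is the $a$-th coordinate of $x_i$. There are $A$ monomials $x^\beta$ of degree $k$ in the $m(j+1)$ coordinates. Each occurs in \eqref{eq:poisson}, as one sees by listing its factors in increasing order of $i$.

\noindent{\it 2. Free moments.} For each such $\beta$, let $\mu_\beta$ be the following product of signed measures. In a coordinate where $\beta$ has exponent $b\ge1$, take the divided difference of order $b$ at the nodes $0,\delta_1/b,\dots,\delta_1$. In a coordinate with exponent $0$, take the unit mass at $0$.

The divided difference annihilates lower powers, sends the $b$-th power to $1$, and has total variation $(2b/\delta_1)^b/b!\le(2e/\delta_1)^b$. If $|\beta'|\le k$ and $\beta'\ne\beta$, some exponent of $\beta'$ is smaller than that of $\beta$. Hence
$$
\int x^{\beta'}d\mu_\beta=\mathbb I_{\{\beta'=\beta\}}\quad(|\beta'|\le k),\qquad\|\mu_\beta\|_{\mathrm{TV}}\le C^n .
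$$
Let $\pi_0$ be the measure $\sum_\beta|\mu_\beta|$, symmetrized under $x\mapsto-x$ and normalized to mass one. For $\theta\in\R^A$ with $|\theta|_\infty\le C^{-n}$, the measure $\pi_\theta=\pi_0+\sum_\beta\theta_\beta\mu_\beta$ is a probability measure with mean zero. The corresponding density is $U_\theta=U_0+g_\theta$, where $g_\theta$ is linear in $\theta$. We extend $g_\theta$ linearly to all of $\R^A$.

\noindent{\it 3. A lower bound for $g_\theta$.} Every coefficient of a polynomial of total degree at most $j$ in $k$ variables is at most $C^{j+k}$ times its norm in $L^2([0,1]^k)$. To see this, expand the polynomial in the at most $2^{j+k}$ products of orthonormal Legendre polynomials on $[0,1]$ of total degree at most $j$. The one-variable polynomial of degree $i$ has coefficients bounded by $C^i$.

Fix $\beta$, and choose $a$ and $j_1,\dots,j_k$ that produce $x^\beta$ in \eqref{eq:poisson}. Replace $\pi$ there by $\sum_{\beta'}\theta_{\beta'}\mu_{\beta'}$, and substitute $s_l=T(1+j_l)y_l/n$ with $y\in[0,1]^k$. This box lies in the simplex and has volume at least $(T/n)^k$. The exponential factor is at least $e^{-\Lambda T}$. The coefficient of $\prod_ly_l^{j_l}$ in the remaining polynomial has modulus
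$$
|\theta_\beta|\prod_l\frac{(\Lambda T(1+j_l)/n)^{j_l}}{j_l!}\ge|\theta_\beta|\,(\Lambda T/n)^j .
$$
The norm of $g_\theta$ is at least that of its $k$-th chaos, and $k/2+j=n/2$. So
$$
\|g_\theta\|_{L^2(\bar\PP)}\ge C^{-n}n^{-n/2}|\theta|_\infty .
$$
Thus $\mathcal G=\{g_\theta:\theta\in\R^A\}$ has dimension $A$. For a suitable constant $C_1$, every $g\in\mathcal G$ with $\bar\E[g^2]\le(C_1n)^{-n}$ gives the density $U_0+g$ of a centred market in $\Theta(\infty,\Lambda)$.

\noindent{\it 4. Testing.} Let $n$ be the largest integer with $(2\gamma_mC_1n)^n\le N$. Then $n\sim\log N/\log\log N$, so $\log\tau_N=o(n)$. Put $\varepsilon^2=A/(10N\tau_N)$. For large $N$ we have $8N^{-2}\le\varepsilon^2\le(C_1n)^{-n}$.

By comparison of volumes, the ball of radius $\varepsilon$ in $\mathcal G$ contains $H=2^A$ points at mutual distance at least $\varepsilon/2$. Take $\PP_*=U_0\bar\PP$. By \eqref{eq:tame}, each of these points $g$ satisfies
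$$
N\,\bar\E[g^2/U_0]\le N\tau_N\varepsilon^2+N^{-1}\le\tfrac14\log H
$$
for large $N$. By Lemma \ref{lem:two} and \eqref{eq:tame}, the losses of any portfolio in two of these markets sum to at least $(\varepsilon^2/4-N^{-2})/\tau_N\ge\varepsilon^2/(8\tau_N)$. So \eqref{eq:fano} gives
$$
\Risk_N(\infty,\Lambda)\ge\frac{cA}{N\tau_N^2}=\frac{\gamma_m^{(1+o(1))n}}N ,
$$
which is the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(iii)]
Let $g_1,g_2,\dots$ be step functions on $[0,T]$ with values $\pm1$ that are orthogonal in $L^2(0,T)$. Let $\varsigma$ be a uniform random sign, $\Pi$ an independent Poisson process of rate $\lambda$, and $\mathbf e$ a unit vector. For each $i$, take
$$
\alpha_t=(\varsigma,\Pi_t\wedge\lceil\lambda T\rceil),\qquad\xi(\alpha_t)=\varsigma\,\delta_0\,g_i\big((\Pi_t/\lambda)\wedge T\big)\,\mathbf e .
$$
This is a centred market whose $\chi^2$ divergence from $\bar\PP$ is at most $e^{\delta_0^2T}$.

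As $\lambda\to\infty$, $\Pi_t/\lambda\to t$ uniformly on $[0,T]$ in probability. So the density converges in $L^2(\bar\PP)$ to
$$
e^{-\delta_0^2T/2}\cosh\Big(\delta_0\int_0^Tg_i(t)\,\mathbf e^\top dB_t\Big).
$$
These limits are independent, identically distributed and nonconstant. Their mutual $L^1$ distances therefore equal one positive constant. Choose $H\ge16$ with $\log H\ge4Ne^{\delta_0^2T}$. Then choose $\lambda$ so large that the first $H$ densities are separated by half that constant. Lemma \ref{lem:two} and \eqref{eq:fano} complete the proof.
\end{proof}

\begin{remark}
Some of these chains are reducible, but this is inessential when $\Lambda>0$. For a fixed state space, $Z_\vt$ is continuous in $\vt$ as an element of $L^2(\PP_0)$, by \eqref{eq:chaos}. The loss is then continuous in $\vt$ for each $v$, and it is bounded. So the risk of any algorithm is continuous in $\vt$, and Theorem \ref{thm:main} is unchanged if all off-diagonal rates are required to be positive.
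\end{remark}

\section{Conclusions.}\label{sec7}

Under Assumption \ref{as} and with independent training episodes, the no-shorting efficient portfolio can be learned without observing the regimes and without identifying their parameters. A bound on the number of regimes is enough for a loss of order $\log\log N/N$. The factor $\log\log N$ is the cost of choosing among about $\log N$ possible time scales. A bound on the switching rates is enough for a loss of $N^{-1+o(1)}$, however many regimes there are. With both bounds the minimax loss is of order $1/N$, and with neither it does not tend to zero.

These results concern sample size only. We have not optimized the dependence of the constants on $L$, $m$ and $T$, and we have not bounded the computational cost of Algorithm \ref{alg}. It is open whether an actor--critic scheme such as that of \citet{zlz}, with the regime input replaced by features of the price path, attains the same rates. Learning from one long price path, and markets in which volatility reveals part of the regime, also remain to be studied.

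\end{document}
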